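\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rat}{rat}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Learning Effect Modification along a Generic Index from Confounded Data and a Small Trial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized trials are often too small to reveal effect modification, and large observational studies may be confounded. We consider a treatment contrast that depends on $d$ indices of $p$ covariates. We assume bounded outcomes, a smooth nondegenerate link, and covariate densities bounded by a constant multiple of the standard Gaussian density. The index space is generic: it is drawn uniformly, or from another diffuse law, independently of the confounding bias and of the rough parts of the main effect and treatment assignment. These parts need only be bounded. For a uniform index space, $n$ confounded observations yield a list of subspaces, of length free of $n$ and $p$, one of which has mean squared error $O(p/n+p^{-J})$, for any fixed $J$. If $n$ is polynomial in $p$, a trial of size $O(\log n)$ with Gaussian-comparable covariates then gives one estimator with the unconfounded minimax rate $p/n$. Under overlap given the indices, we also find the minimax risk for the contrast function with an $s$-smooth link and a trial of size $m\le n$. Confounding adds the term $m^{-1+d/\max(p,2s+d)}$, up to factors $m^{\epsilon}$ and powers of $\log n$, uniformly in $p$. The results are statistical; constants are not explicit and computational efficiency is not claimed.
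\end{abstract}

\section{Introduction}

Precision medicine and health disparity research both ask how the effect of a treatment or exposure changes with the characteristics of a subject. A randomized trial answers this without bias, but interactions are hard to detect and the trial may have hardly more subjects than covariates. Health records have the required size. However, their treatment choices can depend on unrecorded determinants of the outcome.

Liang and Yu \cite{LY} addressed the large number of covariates by placing a multiple index model on the treatment contrast and leaving the main effect unspecified. They characterized the estimating equations of this model and derived doubly robust estimators from minimum average variance estimation \cite{Xia}; see also \cite{Song,HY}. The causal interpretation of these methods needs ignorability. Their consistency also needs a correct model for either the propensity score or the main effect, each a function of all $p$ covariates.

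When ignorability fails, one can correct the observational estimate with a trial. A common approach models the confounding bias parametrically \cite{KPS,Yang}. Without restrictions on the bias, worst-case results are negative. A large bias removes any gain in rate for the average effect \cite{CZY}, and for a linear contrast the trial must grow with the dimension however many observational records are available \cite{Gao}.

We show that the model of Liang and Yu permits much more when the index space is generic, meaning that the confounding is not tuned to it. The bias may be as large as the treatment effect and have no smoothness, sparsity or factor structure. Throughout, outcomes are bounded, the link is $s$-smooth with $s>1$ and uses all $d$ indices, and covariate densities are at most a constant multiple of the Gaussian density. Let $n\ge p$ and $m\le n$ be the sizes of the observational study and the trial. For a uniformly distributed index space, our contributions are the following.

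First, we give estimating equations that remain valid under such confounding, up to an error smaller than any power of $1/p$, and that identify the index space locally. Second, the observational study alone yields a list of bounded length containing an estimate with squared error $O(p/n+p^{-J})$, for any fixed $J$. Neither ignorability nor positivity is used. Third, a trial whose covariate density is also bounded below by a multiple of the Gaussian density resolves the list at an additional cost $O(e^{-cm})$. Thus $O(\log n)$ randomized subjects suffice, whereas a trial on its own needs order $p$. Fourth, under overlap given the indices, the minimax risk for the contrast function is
\begin{equation}\label{eq:rate}
\frac pn+n^{-2s/(2s+d)}+m^{-1+d/\max(p,\,2s+d)},
\end{equation}
where the last term is determined up to factors $m^{\epsilon}$ and powers of $\log n$. The first two terms are the rate without confounding. The price of confounding therefore decreases as $p$ grows, toward the cost $1/m$ of estimating a single mean.

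Several earlier ideas enter our work. Generic orientation was proposed as a causal principle for linear models by Janzing and Sch\"olkopf \cite{JS}. Spectral deconfounding \cite{CBM,WS} also exploits many covariates, but relies on latent factors and a sparse signal. That most projections are regular is known from \cite{DF,HL} in high dimensions and from the projection theorems of geometric measure theory \cite{PS} in fixed dimensions. Hermite expansions have been used to confine the relevant directions of a bounded function to a small subspace in robust testing and learning \cite{DMN,DIKR}. The aim there is to approximate the observed regression function, while our target differs from that function by a bias of order one. Our first estimation step uses the max-min subspace fit of \cite{DJS}, and our instruments are of the type in \cite{Bierens}.

\section{A semiparametric framework for confounded contrast functions}

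Let $X\in\R^p$ be the covariates, $T\in\{-1,1\}$ the treatment and $Y$ the outcome. Write $\gamma_p$ for the standard Gaussian law, $\|\cdot\|$ for the Gaussian $L^2$ norm, and $|\cdot|$ for the Euclidean or Frobenius norm. A \emph{frame} is a $p\times d$ matrix with orthonormal columns, where $1\le d<p$. The distance between the spans of two frames is
\[
\delta(A,B)=|(I-AA^\top)B|=2^{-1/2}|AA^\top-BB^\top|.
\]

The trial consists of $m$ independent observations with covariate law $P_*$ and known assignment probabilities $\pi_t(X)$. As in \cite{LY}, its contrast function is
\begin{equation}\label{eq:contrast}
\Delta(X)=E[Y\mid T=1,X]-E[Y\mid T=-1,X]=g(B_0^\top X)
\end{equation}
for an unknown link $g$ and frame $B_0$. The observational study is a separate sample of $n$ independent observations with
\begin{align}
P(T=t,\,X\in dx)&=q_t(x)\,w_t(B_0^\top x)\,\gamma_p(dx),\label{eq:design}\\
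E[Y\mid T=t,X=x]&=\mu_t(x)+G_t(B_0^\top x),\qquad G_1-G_{-1}=g.\label{eq:mean}
\end{align}
All these functions are unknown. We call $(q_{\pm1},\mu_{\pm1})$ the \emph{background}. The confounding bias is $\mu_1-\mu_{-1}$. The functions $w_t$ and $G_t$ let treatment choice and prognosis depend on the same indices that modify the effect.

Fix $s>1$ and $L\ge2$. Let $\mathcal H$ be the H\"older ball of functions on $\R^d$ whose derivative tensors of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last being H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$. We use the following conditions.
\begin{enumerate}
\item[(C.1)] $|Y|\le1$ in both studies. The background satisfies $0\le q_t\le L$, $\int q_t\,d\gamma_p=1$ and $|\mu_t|\le L$. In the trial, $\pi_t\ge1/L$ and $dP_*/d\gamma_p\le L$.
\item[(C.2)] $g,G_t,w_t\in\mathcal H$ and $w_t\ge1/L$.
\item[(C.3)] $\int\nabla g\nabla g^\top d\gamma_d\succeq I_d/L$.
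\item[(C.4)] $B_0$ is drawn from a law $\nu$, and the background does not depend on $B_0$. All other components may be measurable functions of $B_0$.
\end{enumerate}
Risks are averaged over $B_0$ and the data. By Markov's inequality, they also bound the error at most values of $B_0$.

For example, let $X\sim\gamma_p$ and let $(X,T,Y(-1))$ have any fixed joint law with $P(T=t)\ge1/L$. Let $Y(1)=Y(-1)+g(B_0^\top X)$, with both potential outcomes in $[-1,1]$. Then \eqref{eq:design} and \eqref{eq:mean} hold with $w_t=P(T=t)$ and $\mu_t=E[Y(-1)\mid T=t,X]$. Treatment may be a deterministic function of $X$ and $Y(-1)$.

The genericity of $\nu$ is measured by
\[
\tau_k=\tau_k(B_0),\qquad\text{where }\ \tau_k(A)=\sup_{A'}E\|A^\top A'\|_{\op}^k
\]
for a random frame $A$, the supremum being over fixed frames. A coordinate of a uniform unit vector has Gaussian tails at scale $p^{-1/2}$. Hence the uniform law has $\tau_k\le Cp^{-k/2}$, and a law with density at most $e^{h}$ relative to it has $\tau_k\le C\{(1+h)/p\}^{k/2}$. If $B_0$ is uniform within a fixed set of $p'$ covariates, then $\tau_k\le C(p')^{-k/2}$, even when the background involves exactly those covariates.

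From now on $k\ge3$ is a fixed integer. Unless stated otherwise, constants depend only on $(d,s,L,k)$. In particular, they do not depend on $p$, $n$, $m$, $\nu$ or the background.

\section{Projected backgrounds and estimating equations}

For a scalar or vector function $a\in L^2(\gamma_p)$, let $a_l$ be its component of Hermite degree $l$, and define $a_{<k}$ and $a_{\ge k}$ accordingly. Put $P_Aa(u)=E[a(X)\mid A^\top X=u]$ with $X\sim\gamma_p$. This contraction preserves Hermite degree. In the observational study,
\begin{equation}\label{eq:proj}
E[Y\mid T=t,B_0^\top X=u]=G_t(u)+\frac{P_{B_0}(q_t\mu_t)(u)}{P_{B_0}q_t(u)}.
\end{equation}
So the background enters this regression only through its projections.

\begin{theorem}\label{thm:proj}
Let $a\in L^2(\gamma_p)$ be fixed and let $A$ be a random frame.
\begin{enumerate}
\item[(a)] $E\|(P_Aa)_{\ge k}\|^2\le\tau_k(A)\|a\|^2$ and $E\|(P_Aa)_{\ge1}\|^{2k}\le\tau_k(A)\|a\|^{2k}$.
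\item[(b)] If $A$ is uniform, then $E\|(P_Aa)_l\|^2\le\kappa_l\|a_l\|^2$ for every $l$, where $\kappa_l$ is the moment of order $l/2$ of the $\mathrm{Beta}\{d/2,(p-d)/2\}$ law.
\end{enumerate}
\end{theorem}

By part (a), a generic projection is close to a polynomial when $p$ is large. For fixed $p$, $\kappa_l$ is of order $l^{-(p-d)/2}$, so part (b) gives the projection $(p-d)/2$ derivatives on average.

We also need projections of two weak derivatives. Let $\mathbf a$ stack the functions
\[
\sum_{l\ge0}\big(a_l,\ (l+1)^{-1/2}\nabla a_{l+1},\ (l+1)^{-1}\nabla^2a_{l+2}\big),\qquad a\in\{q_t,\,q_t\mu_t:t=\pm1\}.
\]
Since $\|\nabla a_l\|^2=l\|a_l\|^2$, we have $\|\mathbf a\|\le4L^2$. Define
\[
\zeta(A)=\|(P_A\mathbf a)_{\ge k}\|+\|(P_A\mathbf a)_{\ge1}\|^k.
\]
Because $\|A^\top A'\|_{\op}\le\|B_0^\top A'\|_{\op}+\delta(A,B_0)$, Theorem \ref{thm:proj}(a) gives
\begin{equation}\label{eq:zeta}
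E\zeta(A)^2\le C\{\tau_k+E\delta(A,B_0)^k\}
\end{equation}
for every random frame $A$, including one computed from the data.

Under complete randomization, $\mathrm{Cov}(Y,X\mid T=t,B_0^\top X)$ is the same in the two arms, and this equality is among the restrictions used in \cite{LY}. Confounding destroys it. What survives is that each covariance, and each $E[X\mid T=t,B_0^\top X]$, is nearly a polynomial in the indices. Let $K_z(u)=\exp(-|u-z|^2/2)$. Let $\mathcal P$ consist of pairs $\alpha=(\alpha_1,\alpha_2)$ of polynomial maps $\R^d\to\R^p$ of degree at most $2k^2$ with $\|\alpha_j\|\le R$. Our estimating functions and population criterion are
\begin{align*}
S_t(A,z,\alpha)&=1\{T=t\}K_z(A^\top X)
\begin{pmatrix}X-\alpha_1(A^\top X)\\ Y\{X-\alpha_1(A^\top X)\}-\alpha_2(A^\top X)\end{pmatrix},\\
\Gamma(A)&=\sum_t\min_{\alpha\in\mathcal P}\sup_{|z|\le1}|E_0S_t(A,z,\alpha)|,
\end{align*}
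where $E_0$ is expectation in the observational study given $B_0$.

\begin{theorem}\label{thm:ee}
There are constants $R,r_0,C>0$ such that, under (C.1)--(C.3) and for every $B_0$,
\begin{enumerate}
\item[(a)] $\Gamma(B_0)\le C\zeta(B_0)$;
\item[(b)] $\delta(A,B_0)\le C\{\Gamma(A)+\zeta(A)\}$ whenever $\delta(A,B_0)\le r_0$.
\end{enumerate}
\end{theorem}

The reason for part (b) is that moving away from $B_0$ adds a linear transform of $\nabla G_t$ to the conditional covariance. A nonzero directional derivative of a bounded function is never a polynomial, so the background cannot absorb this term.

\section{Estimation and algorithm}

Split the observational study into halves, with sample means $E^{(1)}$ and $E^{(2)}$. Let $\hat\Gamma$ be $\Gamma$ with $E_0$ replaced by $E^{(1)}$. Let $\mathcal G(\varepsilon)\subset\mathcal H$ be an $\varepsilon$-net of $\mathcal H$ in $L^2(\gamma_d)$ that contains $0$. It can be chosen with $\log|\mathcal G(\varepsilon)|\le C\varepsilon^{-d/s}$ for $\varepsilon\le1$ \cite[Corollary 2.7.4]{VW}. Put $\mathcal G_n=\mathcal G(n^{-s/(2s+d)})$. The tuning constants $N,r,r',C_0$ below are fixed in the proofs, and all minimizers are chosen measurably.

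\subsection{A list of index spaces from the observational study}\label{sec:list}

\begin{enumerate}
\item For every frame $A$, $|z|\le1$, $t=\pm1$ and $j=0,1$, put
\[
v_{tj}(A,z)=1\{T=t\}Y^jK_z(A^\top X)\{X+A(A^\top X-z)\}.
\]
Find a subspace $\hat{\mathcal S}$ of dimension $\min(p,N)$ that minimizes the largest distance to the vectors $E^{(1)}v_{tj}(A,z)$.
\item Take an $r/2$-net $\tilde A_1,\dots,\tilde A_D$, in the distance $\delta$, of the frames with columns in $\hat{\mathcal S}$. Its size can be bounded in terms of $(N,d,r)$ alone.
\item For each $j$, let $\hat B_j$ minimize $\hat\Gamma(A)$ subject to $\delta(A,\tilde A_j)\le r$.
\end{enumerate}

\subsection{Selection by the trial}\label{sec:select}

In the trial, $TY/\pi_T(X)$ has conditional mean $\Delta(X)$. Fit it by least squares over the functions $\phi(\hat B_j^\top x)$ with $j\le D$ and $\phi\in\mathcal G(r')$. Repeat Step 3 with the selected frame as center, and call the result $\hat B$.

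\subsection{Estimation of the contrast function}\label{sec:cate}

The inputs are a finite list $\mathcal A$ of frames and a finite dictionary $\mathcal D$ of functions on $\R^d$ bounded by $L^2$. The dictionary approximates the projected background. Let $\rat(x,y)$ be $x/\max\{y,1/(2L^2)\}$ truncated to $[-2L,2L]$.
\begin{enumerate}
\item For $A\in\mathcal A$, $t=\pm1$ and $j=0,1$, let $\hat F^A_{tj}$ minimize
\[
\|\phi\|^2-2E^{(2)}[1\{T=t\}Y^j\phi(A^\top X)]
\]
over $\mathcal F=\{\chi(\beta+\chi'\beta'):\chi,\chi'\in\mathcal G_n,\ \beta,\beta'\in\mathcal D\}$.
\item Following \eqref{eq:proj}, let $\mathcal M_1$ consist of the corrected contrasts
\[
x\mapsto\sum_tt\,\{\rat(\hat F^A_{t1},\hat F^A_{t0})-\rat(\beta_t,\beta_t')\}(A^\top x),\qquad A\in\mathcal A,\quad\beta_t,\beta'_t\in\mathcal D.
\]
Let $\mathcal M_0=\{\phi(A^\top\cdot):\phi\in\mathcal G_m,\ A\in\mathcal A_0\}$, where $\mathcal A_0$ is a fixed $m^{-1/2}$-net of all frames with $\log|\mathcal A_0|\le Cp\log m$.
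\item Let $\hat\Delta$ minimize, over $i\in\{0,1\}$ and $f\in\mathcal M_i$, the trial mean of $\{TY/\pi_T(X)-f(X)\}^2$ plus $C_0\log(2|\mathcal M_i|)/m$.
\end{enumerate}
By default, $\mathcal A=\{\hat B_1,\dots,\hat B_D\}$. The default $\mathcal D$ is a minimal $m^{-1/2}$-net of the polynomials of degree less than $k$ and norm at most $L^2$, with its members truncated to $[-L^2,L^2]$.

\section{Theoretical results}

We answer the following questions.
\begin{enumerate}
\item What does the confounded study alone reveal about the index space?
\item How large a trial removes the remaining ambiguity?
\item How well can the whole contrast function be estimated?
\item Are the trial and the genericity condition necessary?
\end{enumerate}

\begin{theorem}\label{thm:list}
Under (C.1)--(C.4) and $n\ge p$, the list in Section \ref{sec:list} has length $D\le C$ and satisfies
\[
E\min_{j\le D}\delta(\hat B_j,B_0)^2\le C(p/n+\tau_k).
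\]
\end{theorem}

\begin{theorem}\label{thm:select}
If in addition $dP_*/d\gamma_p\ge1/L$, then
\[
E\,\delta(\hat B,B_0)^2\le C(p/n+\tau_k+e^{-cm}).
\]
\end{theorem}

Suppose that $\nu$ is uniform and $p\le n\le p^J$, and take $k\ge2J$. Then $m\ge C\log n$ gives risk $O(p/n)$. By Theorem \ref{thm:limits}(a), randomizing all $n$ subjects would not improve this rate.

\begin{theorem}\label{thm:cate}
Under (C.1)--(C.4), $n\ge\max(p,m)$ and $m\ge3$, the default estimator satisfies
\[
E\|\hat\Delta-\Delta\|^2_{L^2(P_*)}\le C\Big(\frac pn+n^{-2s/(2s+d)}+\frac{\log m}{m}+\tau_k\Big).
\]
For any inputs $(\mathcal A,\mathcal D)$ independent of the trial and every fixed $B_0$, without (C.4), the risk is also at most $C\{p\log m/m+m^{-2s/(2s+d)}\}$.
\end{theorem}

The trial's contribution to the first bound involves neither $p$ nor a nonparametric exponent. The second bound shows that failure of genericity costs at most a logarithm relative to using the trial alone.

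When $p$ is small, $\tau_k$ is not negligible. To cover all $p$, we add overlap given the indices.
\begin{enumerate}
\item[(C.5)] For every frame $A$ and $t=\pm1$, $P_Aq_t(A^\top x)\ge1/(2L)$ for $P_*$-almost every $x$.
\end{enumerate}
This holds if $q_t\ge1/L$. For fixed $p$ and large $L$, Conditions (C.1) and (C.5) also cover non-Gaussian designs with bounded, compactly supported densities. It suffices that the trial is supported in $\{|x|\le\rho\}$ and that $q_t$ is bounded below on $\{|x|\le\rho+1\}$.

Let $\mathcal R$ be the minimax value of $E\|\hat\Delta-\Delta\|_{L^2(P_*)}^2$ over all models satisfying (C.1)--(C.5) with uniform $\nu$.

\begin{theorem}\label{thm:minimax}
Let $L$ be large enough in terms of $(d,s)$, let $\epsilon\in(0,1)$, and put $p_*=\max(p,2s+d)$. There are $c,C>0$, depending only on $(d,s,L,\epsilon)$, such that for all $p>d$, $m\ge3$ and $n\ge\max(p,m)$,
\[
c\Big\{\frac pn+n^{-\frac{2s}{2s+d}}+\frac{m^{-1+d/p_*-\epsilon}}{(\log n)^C}\Big\}
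\le\mathcal R\le
C\Big\{\frac pn+n^{-\frac{2s}{2s+d}}+m^{-1+d/p_*+\epsilon}\Big\}.
\]
\end{theorem}

For fixed $p$ and $n=m^J$ with $J>1$, the confounded study therefore improves the trial's exponent exactly when $p>2s+d$. With $s=2$, $d=3$ and $p=30$, for example, the exponent rises from $4/7$ to $9/10$ once $J$ is large enough.

\begin{theorem}\label{thm:limits}
Let $\nu$ be uniform and $L$ large enough. The following bounds hold for the worst-case risk of every estimator under (C.1)--(C.5).
\begin{enumerate}
\item[(a)] If $n\ge\max(p,m)$, then $E\delta(\hat B,B_0)^2\ge cp/n$, even when there is no confounding.
\item[(b)] Without a trial, $E\delta(\hat B,B_0)^2\ge d(1-d/p)/4$ for every $n$.
\item[(c)] If only the trial is used, or if (C.4) is relaxed to let the background depend on $B_0$, then the risk for $\Delta$ is at least $c\{\min(1,p/m)+m^{-2s/(2s+d)}\}$ for every $n$.
\end{enumerate}
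\end{theorem}

All proofs are given in the Supplemental Materials.

\section{Discussion}

A multiple index model for the contrast does more than reduce dimension. Along a generic index, a rough bias becomes smooth, and with many covariates it becomes nearly polynomial. The non-polynomial part of the contrast can then be read from confounded data. Randomization is needed only to choose among a few index spaces and to fit a low-dimensional correction.

The results have several limitations. Genericity is a substantive assumption: the observational law may depend on the indices only in the forms \eqref{eq:design} and \eqref{eq:mean}. Uniformity in $p$ uses a Gaussian reference law with known standardization. Boundedness of the link is essential to our argument, since a linear contrast and a linear bias reveal only their sum. The constants and tuning parameters come from compactness arguments and may be very large when the link is close to a polynomial. The estimators involve nonconvex searches, and we offer no running-time guarantee or numerical evidence. Confidence sets, other high-dimensional designs, and removal of the factors $m^{\epsilon}$ remain open.

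\appendix
\renewcommand{\thesection}{S}
\section{Supplemental Materials}

\subsection{Elementary facts}

\begin{enumerate}
\item[(F1)] Conditions (C.2) and (C.3) are invariant under rotations of $\R^d$. By the Arzel\`a--Ascoli theorem, any sequence satisfying them has a subsequence that converges locally uniformly, together with its gradients, to a limit satisfying them.
\item[(F2)] If $\chi$ is continuous with polynomial growth and $\int K_z\chi\,d\gamma_d=0$ for all $|z|\le1$, then $\chi=0$. Indeed, the Laplace transform of $\chi(u)e^{-|u|^2}$ is entire and vanishes on a real ball.
\item[(F3)] If $y^\top\nabla G_t$ is a polynomial for both $t$, then $y=0$. Indeed, on each line parallel to $y$, $G_t$ is a bounded polynomial and hence constant. So $y^\top\nabla g=0$, and (C.3) applies.
\item[(F4)] Let $e=\delta(A,B_0)$. By the polar decomposition, we can rotate the columns of $B_0$ and the links, without changing the data law, so that $\Theta=A^\top B_0$ is symmetric and positive semidefinite. If $e>0$, then $B_0=A\Theta+eV$ with $V^\top A=0$, $|V|=1$ and $\Theta^2=I-e^2V^\top V$. Hence $|\Theta-I|\le\min(e,e^2)$ and $|B_0-A|\le2e$.
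\item[(F5)] On polynomials of bounded degree in $d$ variables, the Gaussian $L^j$ norms with $j<\infty$ are equivalent. The constants do not depend on the dimension of the range, as one sees by expanding in a scalar Hermite basis.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:proj}}

(a) Fix $l\ge1$ and let $a^A=(P_Aa)_{\ge l}(A^\top\cdot)$. This is an orthogonal projection of $a$. On Hermite degree $j$, the inner product between functions of $A^\top X$ and of $A'^\top X$ is given by $(A^\top A')^{\otimes j}$. Therefore
\[
|\langle a^A,a^{A'}\rangle|\le\tfrac12\|A^\top A'\|_{\op}^l\,(\|a^A\|^2+\|a^{A'}\|^2).
\]
For a bounded weight $\chi=\chi(A)\ge0$, put $M=E[\chi\|a^A\|^2]=\langle a,E[\chi a^A]\rangle$. Using an independent copy of $A$ and symmetry,
\[
M^2\le\|a\|^2\|E[\chi a^A]\|^2\le\|a\|^2M\sup_{A'}E[\chi\|A^\top A'\|_{\op}^l].
\]
Taking $\chi=1$ and $l=k$ gives the first inequality. For the second, take $l=1$ and $\chi=\|a^A\|^{2k-2}$. H\"older's inequality gives $M\le\|a\|^2M^{1-1/k}\tau_k(A)^{1/k}$, as required.

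(b) It suffices to treat scalar $a$. The map $a\mapsto\tilde a$, with $\tilde a(y)=Ea(y+X)$, sends Hermite degree $l$ bijectively onto the homogeneous polynomials of degree $l$. It sends $P_Aa(A^\top\cdot)$ to $\tilde a(AA^\top\cdot)$. The average over $A$ of these projections is self-adjoint and positive semidefinite. Let $\theta$ be an eigenvalue, with eigenfunction $a$, and let $y$ maximize $|\tilde a|$ on the unit sphere. Then
\[
\theta|\tilde a(y)|=|E\tilde a(AA^\top y)|\le|\tilde a(y)|\,E|A^\top y|^l=\kappa_l|\tilde a(y)|.
\]
So every eigenvalue is at most $\kappa_l$. \qed

\subsection{Proof of Theorem \ref{thm:ee}}

In this subsection expectations are over $X\sim\gamma_p$, and we omit $t$ when treating one arm. Fix any frame $A$ and put $U=A^\top X$ and $X_\perp=X-AU$. If $V^\top A=0$ and $Z=V^\top X$, Gaussian integration by parts gives, for $a\in\{q,q\mu\}$,
\begin{equation}\label{eq:stein}
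\{P_A(aZ)\}_l=V^\top P_A\nabla a_{l+1},\qquad
[P_A\{a(ZZ^\top-V^\top V)\}]_l=V^\top(P_A\nabla^2a_{l+2})V.
\end{equation}

\emph{Step 1: reference polynomials.} Define
\begin{gather*}
\xi=(P_Aq)_{<k}-1,\qquad \Phi=\sum_{l<k}(-\xi)^l,\qquad
\Psi_a(u)=Au\,(P_Aa)_{<k}(u)+\{P_A(aX_\perp)\}_{<k}(u),\\
\alpha_1^*=\Phi\Psi_q,\qquad \alpha_2^*=\Phi\big[\Psi_{q\mu}-\{P_A(q\mu)\}_{<k}\,\alpha_1^*\big].
\end{gather*}
The degrees are at most $2k^2$. The norms are bounded by \eqref{eq:stein} and (F5). Choose $R$ so that $\alpha^*\in\mathcal P$.

Consider test functions $\phi=K_z\chi$, where $|z|\le1$ and $|\chi|,|\nabla\chi|\le2L^2$. Write $f\simeq f'$ if $|E[\phi(U)(f-f')(U)]|\le C\zeta(A)$ for all such $\phi$. For a scalar or vector polynomial $\beta$ of bounded degree and norm,
\[
\beta P_Aa\simeq\beta(P_Aa)_{<k},\qquad \beta\Phi P_Aq\simeq\beta,\qquad P_A(aX)\simeq\Psi_a.
\]
The first relation holds because $\phi\beta$ is bounded. The second follows from $\Phi P_Aq=1-(-\xi)^k+\Phi(P_Aq)_{\ge k}$ and $\|\xi^k\|\le C\|\xi\|^k\le C\zeta(A)$. For the third, apply the first to $Au\,P_Aa$. The remaining error is at most
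\[
\sum_{l\ge k}\|\phi_l\|\,\|P_A\nabla a_{l+1}\|\le\Big\{\sum_l(l+1)\|\phi_l\|^2\Big\}^{1/2}\zeta(A)
=(\|\phi\|^2+\|\nabla\phi\|^2)^{1/2}\zeta(A).
\]
Combining the three relations gives
\begin{equation}\label{eq:ref}
\big|E[q\phi(U)\{X-\alpha_1^*(U)\}]\big|+\big|E[q\phi(U)\{\mu(X-\alpha_1^*(U))-\alpha_2^*(U)\}]\big|\le C\zeta(A).
\end{equation}
Here and below, $q$ and $\mu$ are factors evaluated at $X$. Taking $A=B_0$ and $\chi\in\{w,wG\}$ proves (a).

\emph{Step 2: expansion near $B_0$.} If (b) fails, there is a sequence of dimensions, models and frames with
\[
0<e=\delta(A,B_0)\to0,\qquad\Gamma(A)+\zeta(A)=o(e).
\]
We pass to subsequences freely. Use (F4) and put $Z=V^\top X\in\R^d$, so that $B_0^\top X=\Theta U+eZ$. Let $\alpha$ attain the minimum in $\Gamma(A)$ for the arm considered, and set
\begin{gather*}
\rho_j=V^\top(\alpha_j^*-\alpha_j),\qquad\sigma=e+\|\rho_1\|+\|\rho_2\|,\\
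\tilde Z=Z-V^\top\alpha_1^*(U),\qquad\tilde Y=\mu\tilde Z-V^\top\alpha_2^*(U).
\end{gather*}
Write $W=w(B_0^\top X)$ and $H=(wG)(B_0^\top X)$. Multiplying the two blocks of $E_0S_t$ by $V^\top$ gives, for $|z|\le1$,
\begin{equation}\label{eq:two}
\begin{aligned}
E[qK_z(U)W(\tilde Z+\rho_1)]&=o(\sigma),\\
E[qK_z(U)\{W(\tilde Y+\mu\rho_1+\rho_2)+H(\tilde Z+\rho_1)\}]&=o(\sigma).
\end{aligned}
\end{equation}
For $\chi\in\{w,wG\}$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\chi(B_0^\top X)-\chi(U)-eZ^\top\nabla\chi(U)|\le Ce^{\min(s,2)}(1+|U|+|Z|^2).
\end{equation}

\emph{Step 3: passage to the limit.} By (F1) we may assume that $w$ and $G$ converge, and we keep these names for the limits. We may also assume that
\[
e/\sigma\to\theta,\qquad\rho_j/\sigma\to\bar\rho_j,\qquad E[q\mu]\to\bar\mu,\qquad V^\top V\to\Omega.
\]
The $\bar\rho_j$ are polynomials with $\theta+\|\bar\rho_1\|+\|\bar\rho_2\|=1$. The matrix $\Omega$ has trace one and is the same for both arms.

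Since $\zeta(A)\to0$, we have $P_Aq\to1$ and $P_A(q\mu)\to\bar\mu$ in $L^2(\gamma_d)$. The functions $P_A(aZ)$ and $P_A(aZZ^\top)$ are uniformly bounded, because $Z$ is independent of $U$. By \eqref{eq:stein}, each of their nonconstant Hermite coefficients tends to zero, so they converge weakly to constants. Also $\Phi\to1$ and $V^\top\Psi_a=\{P_A(aZ)\}_{<k}$, so the polynomials $V^\top\alpha_j^*$ converge to constants. In particular, $V^\top\alpha_1^*\to\lim E[qZ]$. It follows that, weakly in $L^2(\gamma_d)$,
\[
P_A(q\tilde ZZ^\top)\to\Sigma,\qquad P_A(q\tilde YZ^\top)\to\Lambda,
\]
where $\Lambda$ is a constant matrix and $\Sigma$ is the limiting covariance of $Z$ under $q\gamma_p$.

Under $q\gamma_p$, a unit linear form in $X$ has Lebesgue density at most $L$, and hence variance at least $1/(12L^2)$. Thus $\Sigma\succeq c\Omega$. The Cauchy--Schwarz inequality gives $|\Lambda y|^2\le Cy^\top\Omega y$. So $\ker\Sigma\subset\ker\Omega\subset\ker\Lambda$, and $\Lambda=\Lambda\Sigma^+\Sigma$ for the Moore--Penrose inverse $\Sigma^+$.

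Insert \eqref{eq:taylor} into \eqref{eq:two}. The terms in $\chi(U)\tilde Z$ and $\chi(U)\tilde Y$ are $o(\sigma)$ by \eqref{eq:ref}. Divide by $\sigma$, take limits and apply (F2) to obtain
\[
w\bar\rho_1+\theta\Sigma\nabla w=0,\qquad
w(\bar\mu\bar\rho_1+\bar\rho_2)+\theta\Lambda\nabla w+wG\bar\rho_1+\theta\Sigma\nabla(wG)=0.
\]
If $\theta=0$, then $\bar\rho_1=\bar\rho_2=0$, contrary to the normalization. So $\theta>0$. Eliminating $\nabla w$ gives
\[
\theta\Sigma\nabla G=\Lambda\Sigma^+\bar\rho_1-\bar\mu\bar\rho_1-\bar\rho_2,
\]
which is a polynomial. A nonzero $y$ in the range of $\Omega$ lies in the range of $\Sigma$ for each arm. Hence $y^\top\nabla G_t$ is a polynomial for both $t$, contradicting (F3). \qed

\subsection{Proofs of Theorems \ref{thm:list} and \ref{thm:select}}

Let $\Xi$ be the supremum of $|(E^{(1)}-E_0)S_t(A,z,\alpha)|$ and $|(E^{(1)}-E_0)v_{tj}(A,z)|$ over all their arguments. Define
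\[
F_{tj}(x)=q_t(x)w_t(B_0^\top x)E_0[Y^j\mid T=t,X=x],\qquad |F_{tj}|\le L^2.
\]

\begin{lemma}\label{lem:dev}
If $n\ge p$, then $E\Xi^2\le Cp/n$.
\end{lemma}
\begin{proof}
Condition on $B_0$ and pair each vector with a unit vector $y$. The parameter $\vartheta=(y,A,z,\alpha)$ lies in a ball of bounded radius and dimension at most $Cp$. Apart from the factors $1\{T=t\}Y^j$, each summand has two kinds of terms. One is a linear form in $X$ times $K_z(A^\top X)$. The other is a bounded function of $A^\top X$ that is Lipschitz in its argument and in $\vartheta$.

The law of $X$ is at most $2L^2\gamma_p$, so unit linear forms have bounded sub-Gaussian norm. Hence the summands have bounded subexponential norm, and their increments have subexponential norm at most $C|\vartheta-\vartheta'|$. Take $2^{-l}$-nets of size at most $e^{Cpl}$ for $l\ge1$. By Bernstein's inequality and a union bound, the largest link between successive nets has $L^2$ norm at most $C2^{-l}\{(pl/n)^{1/2}+pl/n\}$. The maximum over the first net obeys the same bound. Summing over $l$ proves the lemma.
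\end{proof}

\begin{lemma}\label{lem:refine}
There is a constant $r>0$ with the following property. If $\tilde A$ is any random frame and $\hat A$ minimizes $\hat\Gamma$ subject to $\delta(A,\tilde A)\le r$, then
\[
E\delta(\hat A,B_0)^2\le C(p/n+\tau_k)+d\,P\{\delta(\tilde A,B_0)>r\}.
\]
\end{lemma}
\begin{proof}
Let $A^*=\hat A$ when $\delta(\tilde A,B_0)\le r$, and $A^*=B_0$ otherwise. Then $e=\delta(A^*,B_0)\le2r$ and $\Gamma(A^*)\le\Gamma(B_0)+4\Xi$. For $2r\le r_0$, Theorem \ref{thm:ee} gives $e\le C\{\Xi+\zeta(B_0)+\zeta(A^*)\}$. By Lemma \ref{lem:dev} and \eqref{eq:zeta},
\[
Ee^2\le C(p/n+\tau_k)+C(2r)^{k-2}Ee^2.
\]
Since $k\ge3$, the last term can be absorbed for small $r$. Finally, $\delta^2\le d$ always.
\end{proof}

\begin{lemma}\label{lem:coarse}
There is a constant $\varepsilon_0>0$ with the following property. If $\zeta(B_0)\le\varepsilon_0$ and an orthogonal projection $Q$ satisfies $|QE_0v_{tj}(B_0,z)|\le\varepsilon_0$ for all $t,j$ and $|z|\le1$, then $|QB_0|\le r/2$.
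\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $\varepsilon_0\to0$, and let $\alpha^*$ be the reference polynomials at $A=B_0$. Along a subsequence the links converge, $B_0^\top QB_0\to\Omega\ne0$, and, in each arm, $B_0^\top Q\alpha_j^*$ converges to a polynomial $\bar\alpha_j$. Also $P_{B_0}F_{t0}\to w$ and $P_{B_0}F_{t1}\to w\bar G$ in $L^2(\gamma_d)$, where $\bar G-G$ is constant.

With $U=B_0^\top X$, we have $E_0v_{tj}=\int F_{tj}\{XK_z(U)-B_0\nabla K_z(U)\}\,d\gamma_p$. By \eqref{eq:ref}, $E_0S_t(B_0,z,\alpha^*)\to0$, which lets us replace the terms in $X$ by polynomials. Multiply by $B_0^\top Q$, take limits, integrate by parts and apply (F2). This gives
\[
w\bar\alpha_1=\Omega(uw-\nabla w),\qquad w\bar G\bar\alpha_1+w\bar\alpha_2=\Omega\{uw\bar G-\nabla(w\bar G)\}.
\]
Hence $\Omega\nabla G=-\bar\alpha_2$ is a polynomial in each arm, contradicting (F3).
\end{proof}

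\begin{proof}[Proof of Theorem \ref{thm:list}]
For $F=F_{tj}$, consider the operator
\[
\phi\mapsto\int F(x)\{x\phi(x)-\nabla\phi(x)\}\,d\gamma_p=\sum_l\int\phi_l\nabla F_{l+1}\,d\gamma_p
\]
from the space with squared norm $\sum_l(l+1)\|\phi_l\|^2$ into $\R^p$. Its squared Hilbert--Schmidt norm is $\sum_l\|\nabla F_{l+1}\|^2/(l+1)\le L^4$. The vector $E_0v_{tj}(A,z)$ is the image of $K_z(A^\top\cdot)$, which has squared norm at most $2$. It is therefore within $L^2(2/N')^{1/2}$ of the span of the first $N'$ left singular vectors. Choose $N'\ge d$ to make this at most $\varepsilon_0/2$, and let $N=4N'$.

If $\Xi\le\varepsilon_0/4$, the definition of $\hat{\mathcal S}$ puts every $E_0v_{tj}(A,z)$ within $\varepsilon_0/2+2\Xi\le\varepsilon_0$ of $\hat{\mathcal S}$. If also $\zeta(B_0)\le\varepsilon_0$, Lemma \ref{lem:coarse} applies to the projection $Q$ onto $\hat{\mathcal S}^\perp$. A frame in $\hat{\mathcal S}$ whose span contains the columns of $(I-Q)B_0$ is then within $r/2$ of $B_0$. So some $\tilde A_j$ is within $r$ of $B_0$.

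By Markov's inequality, one of these two conditions fails with probability at most $C(p/n+\tau_k)$. Apply Lemma \ref{lem:refine} to the $\tilde A_j$ nearest to $B_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
We first show that, for every frame $A$ and function $\phi$,
\begin{equation}\label{eq:sep}
\|\phi(A^\top\cdot)-\Delta\|^2\ge c\,\delta(A,B_0)^2.
\end{equation}
Rotate both frames so that $A^\top B_0=\mathrm{diag}(\theta_1,\dots,\theta_d)$, with $0\le\theta_1\le\dots\le\theta_d$. Let $g_{\mathbf i}$ be the Hermite coefficients of $g$. Projecting $\Delta$ onto functions of $A^\top X$ shows that the left side is at least
\[
\sum_{\mathbf i}g_{\mathbf i}^2\Big(1-\prod_j\theta_j^{2i_j}\Big)\ge(1-\theta_1^2)\sum_{i_1\ge1}g_{\mathbf i}^2.
\]
The last sum is positive by (C.3), and bounded away from zero by (F1). Since $1-\theta_1^2\ge\delta(A,B_0)^2/d$, \eqref{eq:sep} follows.

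By Theorem \ref{thm:list}, $\min_j\delta(\hat B_j,B_0)\le r'$ except with probability $C(p/n+\tau_k)/r'^2$. On this event, (F4) provides a candidate in Section \ref{sec:select} within $Cr'$ of $\Delta$. The candidates are bounded, and their number depends only on $r'$ and our constants. By Hoeffding's inequality, all their empirical risks are within $r'^2$ of their means except with probability $C_{r'}e^{-c_{r'}m}$.

The selected function is then within $Cr'$ of $\Delta$ in $L^2(P_*)$, and hence in $L^2(\gamma_p)$. For a small constant $r'$, \eqref{eq:sep} puts its frame within $r$ of $B_0$. Lemma \ref{lem:refine} completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:cate} and the upper bound in Theorem \ref{thm:minimax}}

We use a standard selection inequality \cite{Barron}. Suppose finitely many bounded excess losses have means $\mathcal E(f)\ge0$ and variances at most $C\mathcal E(f)$, and let $\sum_fe^{-x_f}\le1$. For a sample of size $M$, Bernstein's inequality shows that, with probability at least $1-2e^{-y}$, every sample mean is within $\mathcal E(f)/2+C_0(x_f+y)/M$ of $\mathcal E(f)$. Integrating over $y$, the minimizer $\hat f$ of the empirical loss plus $C_0x_f/M$ satisfies
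\begin{equation}\label{eq:oracle}
E\mathcal E(\hat f)\le C\min_f\{\mathcal E(f)+(1+x_f)/M\}.
\end{equation}
This applies to Step 1 of Section \ref{sec:cate} with $\mathcal E(\phi)=\|\phi-P_AF_{tj}\|^2$ and constant weights. It applies to Step 3, given the observational data, with $\mathcal E(f)=\|f-\Delta\|^2_{L^2(P_*)}$. Using only $\mathcal M_0$ in the minimum proves the second statement of Theorem \ref{thm:cate}.

\begin{lemma}\label{lem:cate}
Suppose $m\le n$ and $|\mathcal A|\le M$. Let $A\in\mathcal A$, where $(\mathcal A,A)$ is independent of the second half and of the trial given $B_0$. Put $\mathcal O_t=\{u:P_Aq_t(u)\ge1/(2L)\}$. Then the risk of $\hat\Delta$ is at most a constant times
\[
E\Big[\delta(A,B_0)^2+\sum_a\dist(P_Aa,\mathcal D)^2+\sum_tP_*(A^\top X\notin\mathcal O_t)\Big]+n^{-\frac{2s}{2s+d}}+\frac{\log(2M|\mathcal D|)}m,
\]
where $a$ ranges over the four functions $q_t,q_t\mu_t$ and $\dist$ is in $L^2(\gamma_d)$.
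\end{lemma}
\begin{proof}
Condition on $(B_0,\mathcal A,A)$ and use (F4). By the Lipschitz property, $P_AF_{tj}$ is within $C\delta(A,B_0)$ of $F^\circ_{tj}$, where
\[
F^\circ_{t0}=w_tP_Aq_t,\qquad F^\circ_{t1}=w_t\{P_A(q_t\mu_t)+G_tP_Aq_t\}.
\]
Approximate each factor in $\mathcal G_n$ or $\mathcal D$. Since $\log|\mathcal F|\le Cn^{d/(2s+d)}+2\log|\mathcal D|$, \eqref{eq:oracle} bounds $E\|\hat F^A_{tj}-F^\circ_{tj}\|^2$ by a constant times the displayed quantity.

On $\mathcal O_t$ no truncation is active, and
\[
\rat(F^\circ_{t1},F^\circ_{t0})-\rat\{P_A(q_t\mu_t),P_Aq_t\}=G_t.
\]
The map $\rat$ is bounded and Lipschitz, $P_*\le L\gamma_p$, and $g=\sum_ttG_t$. Hence the best member of $\mathcal M_1$ satisfies the claimed bound. Finally, $|\mathcal M_1|\le M|\mathcal D|^4$, and we apply \eqref{eq:oracle} to the trial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cate}]
Take $A$ to be the $\hat B_j$ nearest to $B_0$. By Theorem \ref{thm:list} and \eqref{eq:zeta}, both $E\delta(A,B_0)^2$ and $E\zeta(A)^2$ are at most $C(p/n+\tau_k)$. The default dictionary has $\log|\mathcal D|\le C\log m$ and $\dist(P_Aa,\mathcal D)\le\zeta(A)+m^{-1/2}$. With $\xi=(P_Aq_t)_{<k}-1$, Markov's inequality and (F5) give
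\[
\gamma_d(\mathcal O_t^c)\le4^{2k}\|\xi^k\|^2+16\|(P_Aq_t)_{\ge k}\|^2\le C\zeta(A)^2.
\]
Now apply Lemma \ref{lem:cate}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:minimax}]
Constants may now depend on $\epsilon$. If $p>m^{\epsilon/2}$, use Theorem \ref{thm:cate} with $k=\lceil4/\epsilon\rceil$, for which $\tau_k\le C/m$. Suppose then that $p\le m^{\epsilon/2}$. If $p\le2s+d$, the second statement of Theorem \ref{thm:cate} suffices.

In the remaining case, take $\mathcal A=O\mathcal A_0$, where $O$ is an independent uniform orthogonal matrix. Let $A=OA'$, where $A'$ is the point of $\mathcal A_0$ nearest to $O^\top B_0$. Since $O^\top B_0$ is independent of $O$, the frame $A$ is uniform, and $\delta(A,B_0)\le m^{-1/2}$.

To construct $\mathcal D$, put
\[
\ell=\min(p,\lceil2d/\epsilon\rceil),\qquad\lambda=\lceil m^{1/\ell}\rceil,\qquad\rho=\lceil2(\ell\log\lambda)^{1/2}\rceil.
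\]
Divide $[-\rho,\rho]^d$ into cubes of side $1/\lambda$. Let $\Pi f$ be the Lebesgue $L^2$ projection of $f$ onto polynomials of degree less than $\ell$ on each cube, and zero outside. Since $\rho/\lambda\le C$, the Gaussian density varies by a bounded factor on each cube. So $\Pi$ is bounded on $L^2(\gamma_d)$. By the Bramble--Hilbert inequality, its squared error on the cubes is at most
\[
C\lambda^{-2\ell}\|\nabla^\ell f\|^2\le C\sum_l(l/\lambda^2)^\ell\|f_l\|^2.
\]
Use this for degrees $l\le\lambda^2$, boundedness of $\Pi$ for higher degrees, and the Gaussian tail outside the cubes. For $|f|\le L^2$ we obtain
\[
\|f-\Pi f\|^2\le C\sum_l\min(1,l/\lambda^2)^\ell\|f_l\|^2+C\lambda^{-2\ell}.
\]
The beta moment $\kappa_l$ decreases in $p$, so $\kappa_l\le Cl^{-(\ell-d)/2}$ for $l\ge1$. Theorem \ref{thm:proj}(b) now gives $E\|P_Aa-\Pi P_Aa\|^2\le C\lambda^{d-\ell}$.

Let $\mathcal D$ be an $m^{-1/2}$-net of a ball of sufficiently large constant radius in the range of $\Pi$, with its members truncated to $[-L^2,L^2]$. Then $\log|\mathcal D|\le C\lambda^d(\log m)^{1+d/2}$. The overlap term in Lemma \ref{lem:cate} vanishes by (C.5), so the risk is at most
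\[
C\{n^{-2s/(2s+d)}+p\log m/m+m^{-1+d/\ell}(\log m)^{1+d/2}\}.
\]
Since $d/\ell\le d/p+\epsilon/2$ and $p\le m^{\epsilon/2}$, this proves the bound. Averaging $\hat\Delta$ over $O$ removes the randomization without increasing the risk.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:limits} and the lower bound in Theorem \ref{thm:minimax}}

In both studies, take $X\sim\gamma_p$, let $T$ be an independent fair sign, and let $Y\in\{-1,1\}$. The conditional mean of $Y$ is $Tg(B_0^\top X)/2$ in the trial and $T\{g(B_0^\top X)+b(X)\}/2$ in the observational study, where $|g|,|b|\le1/2$. Thus $q_t=1$, $w_t=1/2$, $G_t=tg/2$ and $\mu_t=tb/2$. The Kullback--Leibler divergence between two such single-observation laws is at most $C$ times the squared $L^2$ distance of their means.

Let $g_0(u)=(4d)^{-1}\sum_i\sin u_i$. For large $L$, both $g_0$ and its perturbations of small H\"older norm satisfy (C.2) and (C.3).

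We use Assouad's lemma \cite[Section 2.7]{Tsy} in the following form. Suppose the targets are indexed by $\omega\in\{-1,1\}^M$, and their squared distance is at least $\eta$ times the Hamming distance. If neighboring laws have total variation distance at most $1/2$, then the risk averaged over $\omega$ is at least $cM\eta$.

\emph{The index.} Let $b=0$, and suppose there are $n'$ observations in total. Let $B_\omega$ have columns $\beta_\omega,e_2,\dots,e_d$, where $e_j$ are the coordinate vectors and
\[
\beta_\omega=\{1-(p-d)h^2\}^{1/2}e_1+h\sum_{j>d}\omega_je_j,\qquad h^2=c/\max(n',p).
\]
For two such vectors $\beta,\beta'$, the squared distance $\delta^2$ is $1-(\beta^\top\beta')^2\ge|\beta-\beta'|^2/2$. Also
\[
\|\sin(\beta^\top\cdot)-\sin(\beta'^\top\cdot)\|^2=2e^{-1}\{\sinh1-\sinh(\beta^\top\beta')\}\ge e^{-1}|\beta-\beta'|^2.
\]
Neighboring divergences are at most $Cn'h^2$. Assouad's lemma gives the bound $c\min(1,p/n')$ for the maximum over $B_0$ of either risk.

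The same bound holds for uniform $B_0$. Indeed, apply any estimator to uniformly rotated covariates and rotate its output back. The resulting risk at every $B_0$ equals the original average risk. Taking $n'=n+m$ proves Theorem \ref{thm:limits}(a) and gives the term $p/n$ in Theorem \ref{thm:minimax}.

\emph{The link.} Fix a nonzero smooth $\varphi$ supported in $(0,1)^d$. For an integer $\lambda\ge1$ and $h\le c\lambda^{-s}$, put
\begin{equation}\label{eq:bumps}
g_\omega(u)=g_0(u)+h\sum_{j\in\{0,\dots,\lambda-1\}^d}\omega_j\varphi(\lambda u-j).
\end{equation}
These links are admissible. Reveal $B_0$ to the estimator. The risk is at least $ch^2$ whenever neighboring laws are within $1/2$ in total variation. For $b=0$ their divergence is at most $Cn'h^2\lambda^{-d}$. Taking $\lambda=\lceil(n')^{1/(2s+d)}\rceil$ and $h=c\lambda^{-s}$ gives the bound $c(n')^{-2s/(2s+d)}$.

\emph{Parts (b) and (c) of Theorem \ref{thm:limits}.} If $b=-g(B_0^\top\cdot)$ is allowed, the observational sample is pure noise. The two preceding bounds then hold with $n'=m$, as they do when only the trial is used. This proves (c).

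For (b), let $g=g_0$ and $b=g_0(B'^\top\cdot)$, with $B'$ uniform and independent of $B_0$. Each value of $B'$ gives an admissible background. The observational law is symmetric in $(B_0,B')$, so
\[
4E\delta(\hat B,B_0)^2=2E\{\delta(\hat B,B_0)^2+\delta(\hat B,B')^2\}\ge E\delta(B_0,B')^2=d(1-d/p).
\]

\emph{The price of confounding.} The two models $g=g_0\pm cm^{-1/2}$, $b=\mp cm^{-1/2}$ have the same observational law, and their trial laws are within $1/2$ in total variation. So $\mathcal R\ge c/m$. This gives the last term of Theorem \ref{thm:minimax} when $p>d/\epsilon$.

Now let $p\le d/\epsilon$, so that constants may depend on $p$. Use \eqref{eq:bumps} with
\[
\lambda=\lceil m^{1/p_*}\rceil,\qquad h^2=c_1\lambda^{d-p_*}(\log n)^{-1-p/2}.
\]
For small $c_1$ the links are admissible, because $p_*-d\ge2s$. Neighboring trial laws have divergence at most $Cmh^2\lambda^{-d}\le Cc_1$.

Let $\mathbb W$ be a centered stationary Gaussian field on $\R^p$ with spectral density $(1+|\xi|^2)^{-p}$, independent of $(B_0,\omega)$. It has continuous paths, and its Cameron--Martin space is the Sobolev space $H^p(\R^p)$. Let $b(x)$ be $\sigma\mathbb W(\lambda x)$ truncated to $[-1/2,1/2]$. Every realization is an admissible background, so the average risk over $(\mathbb W,\omega)$ is a lower bound for $\mathcal R$.

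Choose $\rho=C(\log n)^{1/2}$ so that all $n$ covariate vectors lie in $\{|x|\le\rho\}$ with probability at least $0.95$. The supremum of $|\mathbb W|$ over a unit cube has Gaussian tails, by Borell's inequality. A union bound over $C(\lambda\rho)^p$ cubes shows that, for $\sigma=c(\log n)^{-1/2}$, truncation is inactive on this ball with probability at least $0.95$. Thus, up to total variation error $0.1$, the observational sample is generated by a fixed Markov kernel from the restriction of $\sigma\mathbb W(\lambda x)+g_\omega(B_0^\top x)$ to the ball.

Fix $B_0$, with orthonormal complement $B_\perp$. Let $\chi$ be smooth, compactly supported and equal to one on the unit ball of $\R^{p-d}$. On $\{|x|\le\rho\}$, changing the sign $\omega_j$ has the same effect as shifting $\mathbb W$ by
\[
y\mapsto\pm\frac{2h}{\sigma}\,\varphi(B_0^\top y-j)\,\chi\Big(\frac{B_\perp^\top y}{\lambda\rho}\Big).
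\]
The squared $H^p$ norm of this shift is at most $Ch^2\sigma^{-2}(\lambda\rho)^{p-d}\le Cc_1$. By the Cameron--Martin theorem \cite{Bog}, a shift changes a Gaussian law in total variation by at most half its Cameron--Martin norm.

Given $(B_0,\omega)$ the two samples are independent, since the trial does not involve $\mathbb W$. Neighboring joint laws are therefore within $0.2+C\sqrt{c_1}\le1/2$ in total variation. Assouad's lemma gives
\[
\mathcal R\ge ch^2\ge c\,m^{-1+d/p_*}(\log n)^{-1-p/2}.
\]
Averaging this with the bounds for the index and the link completes the proof. \qed

\end{document}
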